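# A Short Proof of the Expressive Power of GD-WL for Biconnectivity via Eccentricity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Distance Weisfeiler-Lehman test (GD-WL) refines node colors using pairwise distances. Zhang, Luo, Wang and He proved that it determines cut edges and the block cut-edge tree under the shortest path distance, and cut vertices and the block cut-vertex tree under the resistance distance. In this paper, we give a short, self-contained proof of all four statements for arbitrary graphs. The proof uses the *eccentricity* of a node, which GD-WL computes in its first iteration. A single identity shows that the pieces hanging from cut vertices and cut edges are level sets of a function that the colors can see. The argument also shows that two iterations suffice for cut vertices and three for cut edges, and that any graph-geodetic metric can replace the resistance distance.

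## 1 Introduction

Message-passing graph neural networks are bounded in power by the 1-dimensional Weisfeiler-Lehman test (Xu et al., 2019; Morris et al., 2019). Zhang et al. (2023a) showed that this test and many of its extensions cannot tell whether a graph has a cut vertex or a cut edge. They proposed GD-WL as a remedy. Their main result (Theorems 4.1 and 4.2, combined in Corollary 4.3) is that GD-WL with the shortest path distance (SPD) and the resistance distance (RD) solves all of their biconnectivity problems.

The original proof goes through twenty-one lemmas and corollaries. It treats a cut edge in two different ways, according to whether its endpoints have the same color, and builds an auxiliary graph for each case. Cut vertices need another case distinction, and each of the two trees has its own reconstruction procedure. The later work known to us applies or extends the result without shortening its proof (see Appendix B).

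In this paper, we prove the result without analyzing how the color classes lie in the graph. Let $e(u)$ be the largest distance from a node $u$. If $u$ separates $x$ from a node farthest from $u$, then $e(x)=e(u)+d(u,x)$. We call the set of all $x$ satisfying this equation the *cone* $K(u)$. Cones give explicit tests for cut vertices and cut edges. They also give nested families of sets that encode the block cut trees, so one short induction handles both trees. Table 1 summarizes the argument.

**Table 1:** Summary of the proof.

| Problem | Distance | Description by cones | Proof |
|---|---|---|---|
| Cut edge $\{u,v\}$, with $e(u)\ge e(v)$ | SPD | Exactly one edge leaves $K(u)$ | A.2.1 |
| BCETree | SPD | These cones are nested or disjoint | A.2.2 |
| Cut vertex $u$ | RD | $K(u)\ne\{u\}$ | A.3.1 |
| BCVTree | RD | Cones and their branches are nested or disjoint | A.3.2 |

## 2 Preliminary

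**Notations.** Graphs $G=(V_G,E_G)$ are finite, simple and undirected. For a coloring $\chi$ and a node set $S$, let $\chi[S]$ be the multiset of colors in $S$. An edge *leaves* $S$ if exactly one of its endpoints is in $S$. In a connected graph, $u$ *separates* $x$ from $y$ if every path from $x$ to $y$ contains $u$; this includes the case $u\in\{x,y\}$. A family of sets is *laminar* if any two members are nested or disjoint.

**Biconnectivity.** A *cut vertex* or *cut edge* is one whose removal increases the number of connected components. The *edge-biconnected components* are the components that remain after all cut edges are removed. They are the nodes of $\operatorname{BCETree}(G)$, whose edges are the cut edges.

The *blocks*, or vertex-biconnected components, are the maximal node sets that induce a connected graph without a cut vertex. In a connected graph they are, equivalently, the maximal sets in which no two nodes are separated by a third node of the graph. The nodes of $\operatorname{BCVTree}(G)$ are the blocks and the cut vertices, and each cut vertex is joined to the blocks containing it. Both trees are forests if $G$ is disconnected.

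**Distances.** A distance $d$ is a metric on each connected component and equals $\infty$ between components. Within a component, put
$$\delta(x,u,y):=d(x,u)+d(u,y)-d(x,y)\ge0 .$$

**Definition 2.1.** A distance is *cut-additive* if $\delta(x,u,y)=0$ whenever $u$ separates $x$ from $y$. It is *graph-geodetic* if, in addition, the converse holds.

SPD is clearly cut-additive. RD is the effective resistance when each edge is a unit resistor. It is known to be graph-geodetic, and we include a proof (Lemma A.5).

**Color refinement.** GD-WL starts from a constant coloring $\chi^0$ and, with an injective hash, computes
$$\chi^{t}(x):=\operatorname{hash}\big(\{\!\{(d(x,y),\chi^{t-1}(y)):y\in V_G\}\!\}\big).\tag{1}$$
Its instances for SPD and RD are called SPD-WL and RD-WL. Only $x$ is at distance $0$ from $x$, so $\chi^t$ refines $\chi^{t-1}$. To compare $G$ and $H$, we iterate until the partition of $V_G\sqcup V_H$ stops changing. The *graph representations* are then $\chi[V_G]$ and $\chi[V_H]$. We use only the following property of the final coloring.

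**Definition 2.2.** A coloring $\chi$ of $V_G\sqcup V_H$ is *$d$-stable* if, whenever $\chi(x)=\chi(x')$, there is a color-preserving bijection $f$ from the component of $x$ onto the component of $x'$ such that $d(x',f(y))=d(x,y)$ for all $y$. We call $f$ an *$(x,x')$-matching*. Note that $f(x)=x'$.

The final GD-WL coloring is $d$-stable. Indeed, equally colored nodes have equal multisets in (1), and we pair off the entries of finite distance.

## 3 Analyzing GD-WL via Eccentricity

**SPD-WL for edge-biconnectivity.** Applied to the SPD-WL coloring, the following statement is Theorem 4.1 of Zhang et al. (2023a).

**Theorem 3.1.** *Let $\chi$ be an SPD-stable coloring of two graphs $G$ and $H$.*

- *If edges $\{u,v\}\in E_G$ and $\{u',v'\}\in E_H$ satisfy $\chi[\{u,v\}]=\chi[\{u',v'\}]$, then both or neither are cut edges.*
- *If $\chi[V_G]=\chi[V_H]$, then $\operatorname{BCETree}(G)\simeq\operatorname{BCETree}(H)$.*

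The proof is in Appendix A.2. One side of a cut edge is a cone, and a comparison of cardinalities shows that the corresponding cone in the other graph is also left by just one edge.

**RD-WL for vertex-biconnectivity.** Applied to the RD-WL coloring, the next statement is their Theorem 4.2.

**Theorem 3.2.** *Let $d$ be RD or any other graph-geodetic distance, and let $\chi$ be a $d$-stable coloring of two graphs $G$ and $H$.*

- *If nodes $u\in V_G$ and $u'\in V_H$ satisfy $\chi(u)=\chi(u')$, then both or neither are cut vertices.*
- *If $\chi[V_G]=\chi[V_H]$, then $\operatorname{BCVTree}(G)\simeq\operatorname{BCVTree}(H)$.*

The proof is in Appendix A.3. If (1) is run with the pair (SPD, RD) in place of $d$, the final coloring is stable for both distances. This gives their Corollary 4.3.

**Corollary 3.3.** *GD-WL with both SPD and RD satisfies all four conclusions of Theorems 3.1 and 3.2.*

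**Further consequences.** The next two results are by-products, proved in Appendix A.5. The first bounds the number of iterations independently of the graph size.

**Corollary 3.4.** *The first item of Theorem 3.1 holds for the coloring $\chi^3$ of SPD-WL. The first item of Theorem 3.2 holds for the coloring $\chi^2$ of RD-WL.*

The second concerns the subgraph-based algorithm DSS-WL of Bevilacqua et al. (2022). It contains Theorem 3.2 of Zhang et al. (2023a), whose cut vertex part originally had a separate proof.

**Corollary 3.5.** *DSS-WL with node marking satisfies all four conclusions of Theorems 3.1 and 3.2.*

## 4 Conclusion

GD-WL captures biconnectivity because eccentricity grows at the largest possible rate behind a cut vertex or a cut edge. This makes the separated pieces recognizable from each of their nodes, and the block cut trees record how the pieces are nested. We have not determined whether the bounds in Corollary 3.4 are optimal, or how many iterations the two trees require.

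# Appendix

## A Proof of Theorems

In A.1–A.3 the graphs are connected. Appendix A.4 removes this assumption.

### A.1 Properties of cones and stable colorings

Let $d$ be cut-additive, and let $e(x):=\max_y d(x,y)$ be the eccentricity of $x$. The triangle inequality gives
$$\gamma(u,y):=e(u)+d(u,y)-e(y)\ge0 .$$
The *cone* of $u$ is $K(u):=\{y:\gamma(u,y)=0\}$; it contains $u$. Put $p(x,y):=\frac12\big(e(x)+e(y)-d(x,y)\big)$, and define the *level sets at $x$* by
$$B(x,t):=\{y:p(x,y)\ge t\},\qquad B^\circ(x,t):=\{y:p(x,y)>t\}.$$
Any two level sets at the same node are nested. For $x\in K(u)$ and any $y$, substituting $e(x)=e(u)+d(u,x)$ gives the key identity
$$2\big(p(x,y)-e(u)\big)=\delta(x,u,y)-\gamma(u,y).\tag{2}$$

Under a $d$-stable coloring, equally colored nodes have equal eccentricity. An $(x,x')$-matching therefore preserves both $e$ and the distance from $x$. Consequently:

> $(\ast)$ An $(x,x')$-matching maps $K(x)$, $\{u:x\in K(u)\}$, $B(x,t)$ and $B^\circ(x,t)$ onto the corresponding sets for $x'$.

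**Lemma A.1.**

*(a) If $z$ is a node farthest from $u$, and $u$ separates $x$ from $z$, then $x\in K(u)$.*

*(b) If $x\in K(u)$, then $K(u)\subseteq B(x,e(u))$. Equality holds if $u$ separates $x$ from every node outside $K(u)$.*

*Proof.* (a) We have $e(x)\ge d(x,z)=d(x,u)+e(u)$, so $\gamma(u,x)=0$.

(b) For $y\in K(u)$, the right side of (2) is $\delta(x,u,y)\ge0$. If $y\notin K(u)$ and $u$ separates $x$ from $y$, it is $-\gamma(u,y)<0$. ∎

The next lemma yields both tree isomorphisms. Given a family $\mathcal F$ of subsets of a colored set, the *profile* of an element $x$ is $\{\chi[S]:x\in S\in\mathcal F\}$.

**Lemma A.2.** *Let $V,V'$ be finite colored sets with $\chi[V]=\chi[V']$, and let $\mathcal F,\mathcal F'$ be laminar families of nonempty subsets of $V,V'$. Suppose that any $x\in V$ and $x'\in V'$ of equal color have equal profiles. Then some color-preserving bijection $\pi:V\to V'$ maps $\mathcal F$ onto $\mathcal F'$.*

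*Proof.* We use induction on $|\mathcal F|+|\mathcal F'|$; the case $0$ is trivial. Take a member $S$ of largest size among both families, say $S\in\mathcal F$. Choose $x\in S$ and $x'\in V'$ of the same color. Their profiles agree, so some $S'\in\mathcal F'$ has $\chi[S']=\chi[S]$.

By maximality, every other member of $\mathcal F$ lies properly inside $S$ or is disjoint from it, and likewise for $S'$. Apply the induction hypothesis to $S,S'$ with the members properly inside them; here each profile loses exactly the entry $\chi[S]$. Apply it also to $V\setminus S,\ V'\setminus S'$ with the members inside them; here the profiles are unchanged. Combine the two bijections. ∎

### A.2 Proof of Theorem 3.1

Here $d$ is SPD.

#### A.2.1 Proof of the first part

**Lemma A.3.** *An edge $\{u,v\}$ with $e(u)\ge e(v)$ is a cut edge if and only if exactly one edge leaves $K(u)$. In that case, $K(u)$ is the side of the cut edge that contains $u$.*

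*Proof.* Since $\gamma(u,v)\ge1$, the edge $\{u,v\}$ leaves $K(u)$. If no other edge does, it is a cut edge.

Conversely, let it be a cut edge, and let $S$ be the side containing $u$. A node $z$ farthest from $u$ lies outside $S$, since otherwise $e(v)\ge d(v,z)=e(u)+1$. Hence $S\subseteq K(u)$ by Lemma A.1(a). For $y\notin S$ we have $e(y)\le e(v)+d(v,y)<e(u)+d(u,y)$, so $y\notin K(u)$. Thus $K(u)=S$. ∎

Call $u$ a *port* if there is a cut edge $\{u,v\}$ with $e(u)\ge e(v)$. Lemmas A.3 and A.1(b) give
$$K(u)=B(x,e(u))\quad\text{for every port }u\text{ and every }x\in K(u).\tag{3}$$

**Lemma A.4.** *If $u$ is a port and $\chi(u')=\chi(u)$, then exactly one edge leaves $K(u')$.*

*Proof.* Put $t=e(u)=e(u')$, and let $f$ be a $(u,u')$-matching. By $(\ast)$, it maps $K(u)$ onto $K(u')$. Fix $x\in K(u)$, put $x'=f(x)$, and let $g$ be an $(x,x')$-matching. By (3), $(\ast)$ and Lemma A.1(b),
$$g(K(u))=g(B(x,t))=B(x',t)\supseteq K(u').$$
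Since $|K(u)|=|K(u')|$, this forces $g(K(u))=K(u')$.

The map $g$ also sends the neighbors of $x$ onto those of $x'$. So $x$ has as many neighbors outside $K(u)$ as $x'$ has outside $K(u')$. Summing over $x\in K(u)$ shows that equally many edges leave the two cones. By Lemma A.3, this number is one. ∎

Now name the endpoints of the two given edges so that $\chi(u)=\chi(u')$, $\chi(v)=\chi(v')$ and $e(u)\ge e(v)$. Then also $e(u')\ge e(v')$. If $\{u,v\}$ is a cut edge, Lemmas A.4 and A.3 show that $\{u',v'\}$ is one. The converse is symmetric. ∎

#### A.2.2 Proof of the second part

Being a port depends only on the color. This follows from the first part, because a $(u,u')$-matching sends each neighbor of $u$ to an equally colored neighbor of $u'$.

Let $\mathcal F_G$ and $\mathcal F_H$ consist of the cones of the ports of $G$ and $H$. By (3), the members containing a node $x$ are the level sets $B(x,e(u))$, where $u$ ranges over the ports with $x\in K(u)$. These sets are nested, so the families are laminar. By $(\ast)$, equally colored nodes have equal profiles. Lemma A.2 gives a bijection $\pi:V_G\to V_H$ that maps $\mathcal F_G$ onto $\mathcal F_H$.

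By Lemma A.3, the bipartitions $\{S,V_G\setminus S\}$ with $S\in\mathcal F_G$ are exactly those made by the cut edges, and likewise in $H$. So $\pi$ preserves the number of cut edges between any two nodes. This number is the distance between their edge-biconnected components in the BCETree. Hence $\pi$ induces a distance-preserving bijection of the two trees, which is an isomorphism. ∎

### A.3 Proof of Theorem 3.2

We first verify the known fact that RD satisfies the hypothesis.

**Lemma A.5.** *RD is a graph-geodetic distance.*

*Proof.* Fix $u$. Let $A$ and $D$ be the adjacency and degree matrices of $G$ with the row and column of $u$ deleted. Then $P=D^{-1}A$ describes the random walk killed at $u$, and $P^k\to0$ because $G$ is connected. Hence
$$M:=(D-A)^{-1}=\sum_{k\ge0}P^kD^{-1}.$$
Extend $M$ by a zero row and column at $u$. It is symmetric and nonnegative, and $M_{xy}>0$ exactly when some path from $x$ to $y$ avoids $u$.

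With $u$ grounded, a unit current from $x$ to $y$ has potential $M(\mathbf 1_x-\mathbf 1_y)$. So $d(x,y)=M_{xx}+M_{yy}-2M_{xy}$. In particular, $d(x,u)=M_{xx}>0$ for $x\ne u$, and $\delta(x,u,y)=2M_{xy}$. ∎

From now on, $d$ is any graph-geodetic distance.

#### A.3.1 Proof of the first part

**Lemma A.6.** *The set $K(u)\setminus\{u\}$ is a union of components of $G-u$, and it omits at most one component. It is nonempty if and only if $u$ is a cut vertex.*

*Proof.* Fix a node farthest from $u$. By Lemma A.1(a), every component of $G-u$ not containing that node lies in $K(u)$. So at most one component fails to lie in $K(u)$, and $K(u)\ne\{u\}$ if $u$ is a cut vertex.

Now let $x\in K(u)\setminus\{u\}$, and let $z$ be farthest from $x$. Then
$$e(x)=d(x,z)\le d(x,u)+d(u,z)\le d(x,u)+e(u)=e(x).$$
Both inequalities are tight. The first shows that $u$ separates $x$ from $z$. The second shows that $z$ is farthest from $u$, so $z\ne u$. Thus $u$ is a cut vertex. By Lemma A.1(a), the whole component of $x$ in $G-u$ lies in $K(u)$. ∎

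So $u$ is a cut vertex exactly when $|K(u)|>1$. By $(\ast)$, this depends only on $\chi(u)$. ∎

#### A.3.2 Proof of the second part

Call the components of $G-u$ inside $K(u)$ the *branches* at $u$. For every node $u$ and every branch $S$ at $u$,
$$K(u)=B(x,e(u))\ \text{ for }x\in K(u),\qquad S=B^\circ(x,e(u))\ \text{ for }x\in S.\tag{4}$$
The first equality follows from Lemmas A.6 and A.1(b). The second follows from (2): if $y\in S$, then $\delta(x,u,y)>0=\gamma(u,y)$, and if $y\notin S$, then $\delta(x,u,y)=0$.

Let $\mathcal F_G$ and $\mathcal F_H$ consist of all cones and all branches of $G$ and $H$. By (4), the members containing a node $x$ are:

- the sets $B(x,e(u))$ with $x\in K(u)$;
- the sets $B^\circ(x,e(u))$ with $x\in K(u)$ and $u\ne x$.

These sets are nested, so the families are laminar. By $(\ast)$, equally colored nodes have equal profiles. Lemma A.2 gives a bijection $\pi:V_G\to V_H$ that maps $\mathcal F_G$ onto $\mathcal F_H$.

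It remains to see that the family determines which nodes separate which. First, $K(u)$ is the smallest member containing $u$. Indeed, every member containing $u$ is a level set at $u$, and $K(u)=\{y:p(u,y)\ge p(u,u)\}$ by (4). Hence $\pi(K(u))=K(\pi(u))$.

Second, nodes $x,y\ne u$ lie in the same component of $G-u$ if and only if both lie outside $K(u)$, or some member avoiding $u$ contains both. For "if", the nodes outside $K(u)$ form at most one component, and every member induces a connected subgraph. For "only if", each component is either disjoint from $K(u)$ or a branch. The same criterion holds in $H$.

Therefore $u$ separates $x$ from $y$ if and only if $\pi(u)$ separates $\pi(x)$ from $\pi(y)$. So $\pi$ maps cut vertices onto cut vertices and blocks onto blocks, and it induces an isomorphism of the BCVTrees. ∎

### A.4 The general case

Let $G$ and $H$ be arbitrary. A $d$-stable coloring remains $d$-stable when restricted to one component of each graph. Being a cut vertex or a cut edge depends only on the component, so the first items of both theorems follow.

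For the second items, apply Lemma A.2 to the families of connected components. The profiles agree by Definition 2.2. This pairs the components of $G$ and $H$ so that paired components have equal color multisets. The connected case applies to each pair, which completes the proof of Theorems 3.1 and 3.2. ∎

### A.5 Proof of Corollaries 3.4 and 3.5

*Proof of Corollary 3.4.* The color $\chi^1(y)$ determines $e(y)$, the largest finite distance from $y$. So $\chi^2(u)$ determines $|K(u)|$, and Lemma A.6 gives the claim for RD-WL.

In Lemma A.4, the map $g$ only needs to preserve $e$ and the distance from $x$. Such a map exists when $\chi^2(x)=\chi^2(x')$. Thus $f$ only needs to preserve $\chi^2$ and the distance from $u$, and such a map exists when $\chi^3(u)=\chi^3(u')$. ∎

*Proof of Corollary 3.5.* DSS-WL keeps a color $c(u,w)$ for the node $w$ in the copy of the graph where $u$ is marked. Initially, this color records whether $u=w$. The node color $\chi(w)$ is the hash of $\{\!\{c(u,w):u\in V_G\}\!\}$. Each iteration hashes $c(u,w)$ together with $\chi(w)$ and the multisets of $c(u,y)$ and of $\chi(y)$ over the neighbors $y$ of $w$. We iterate until the pair colors stabilize on both graphs. It suffices to show that $\chi$ is then stable for SPD and for some graph-geodetic distance.

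We use the walk distance of Chebotarev (2011). Give a walk of length $k$ the weight $N^{-k}$, where $N=|V_G|+|V_H|$. Let $W_{xy}$ be the total weight of the walks from $x$ to $y$; it is finite because all degrees are below $N$. Within a component, put
$$d(x,y):=\log\frac{W_{xx}W_{yy}}{W_{xy}^2},\qquad\text{so that}\qquad \delta(x,u,y)=2\log\frac{W_{xy}W_{uu}}{W_{xu}W_{uy}} .$$
Splitting walks at their first visit to $u$ shows that the walks from $x$ to $y$ through $u$ have total weight $W_{xu}W_{uy}/W_{uu}$. Hence $\delta(x,u,y)\ge0$, with equality exactly when $u$ separates $x$ from $y$. Taking $x=y\ne u$ gives $d(x,u)>0$. So $d$ is a graph-geodetic distance.

By induction on $k$, the stable color $c(u,w)$ determines the multiset of colors $c(u,y)$ over the endpoints $y$ of all walks of length $k$ from $w$. It therefore determines the number of walks of each length from $w$ to $u$. If there is such a walk, it also determines $c(u,u)$, and hence $\chi(u)$ and $W_{uu}$.

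If $\chi(w)=\chi(w')$, there is a bijection $f$ with $c(u,w)=c(f(u),w')$ for all $u$, and necessarily $f(w)=w'$. By the previous paragraph, $f$ restricts to a $(w,w')$-matching for both SPD and $d$. ∎

## B Further Discussions with Prior Works

**Earlier proofs.** The statements for SPD-WL, RD-WL and DSS-WL are due to Zhang et al. (2023a). Their Appendices C.3–C.5 already use farthest nodes within a color class, the equality case of the triangle inequality, and the color multisets of the components of $G-u$. Our proof builds on these ideas but invokes none of their lemmas. What it adds is the use of eccentricity cones, their description as level sets through (2), and the counting argument of Lemma A.4.

Black et al. (2024, Theorem B.29) showed that RD-WL also determines the block cut-edge tree, by an induction over rooted subtrees. The bijection of A.3.2 gives this as well. The cut edges are the two-node blocks $\{u,v\}$, and the side of $u$ consists of the nodes that $u$ separates from $v$, so the last paragraph of A.2.2 applies.

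Zhang et al. (2023b) and Zhang et al. (2024) obtained biconnectivity results for subgraph and spectral architectures by showing that these encode suitable distances. Our proof of Corollary 3.5 follows that strategy. Kiefer and Neuen (2019) used distance multisets to study separators under the stronger 2-dimensional Weisfeiler-Leman algorithm.

**Classical ingredients.** Lemma A.1(a) is the observation behind the theorem that the center of a graph lies in one block (Harary and Norman, 1953). The function $p$ is modeled on the Gromov product (Gromov, 1987), known in phylogenetics as the Farris transform, with eccentricity replacing the distance to a base point. Lemma A.2 is a form of the standard recursive comparison of rooted forests.

The metric property and cut-additivity of RD appear in Klein and Randić (1993). The converse in Lemma A.5 is also known; see Zhang et al. (2023a) and Bennett et al. (2025). The walk distance and the first-visit argument in A.5 are from Chebotarev (2011, Theorems 2 and 6), who constructs several other graph-geodetic distances to which Theorem 3.2 applies.
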